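# The Price of Independence: Trading Confounding for Defiers in Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper I ask whether a researcher can convert violations of instrument independence into violations of monotonicity, and at what rate. Each unit receives $k$ binary shocks with an unobserved propensity within $c$ of a benchmark, and its treatment is monotone in every shock. The researcher may build a binary instrument from the shocks by any rule, including randomization and sample selection. I derive the *transformation frontier*: the smallest share of defiers that can be guaranteed by an instrument that has strength $\kappa$ and passes on at most a fraction $\lambda$ of the confounding. Asymptotically it equals $(\kappa-\lambda)_+\sqrt{L/(2\pi k)}$, where $L$ is the range of the shocks' log-odds. If a nonvanishing share of the sample must be kept, it equals $(\kappa-\lambda)_+/\sqrt{2\pi kv}$, where $v$ is the smallest variance of a shock. Demeaning a shock attains the second frontier at full independence. I also show that $1/\sqrt{2\pi kv}$ is asymptotically the worst-case width of the sharp identified set for the Intention-to-Treat effect.

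## 1 Introduction

The Wald estimand identifies a Local Average Treatment Effect (LATE) when an excluded and relevant instrument is independent of potential quantities and has no defiers (Imbens and Angrist, 1994). Picchetti (2026) relaxes both conditions. He measures the first violation by $c$-dependence and the second by the share of defiers. His breakdown frontier describes the combinations of the two that a conclusion can tolerate.

That analysis takes the instrument as given. Instruments, however, are often built from several underlying shocks. The same-sex instrument in his application is built from two births. Suppose the births are independent within a family, with a probability of a boy that is within $c$ of one half. Then the probability of a same-sex pair is within $2c^2$ of one half, so the instrument is far less confounded than either birth. It also fails to inherit monotonicity from the births.

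This suggests a question about the supply side of the breakdown frontier. Which combinations of the two violations can a researcher *produce* from given shocks? Must every gain in independence be paid for with defiers, and with how many?

I answer this question for $k$ repeated shocks, such as offers of a program that reach some people more often than others. I first show that a deterministic instrument that is guaranteed to have no defiers is at least as confounded as a single shock. The main result then gives the rate of exchange, with exact constants. The frontier is asymptotically a straight line, and removing all confounding from a full-strength instrument costs a defier share of order $k^{-1/2}$. For full independence I also characterize the price at every finite $k$.

The price does not come from insisting on a binary instrument. The sharp identified set for the Intention-to-Treat (ITT) effect of one shock uses the whole distribution of the data. Its worst-case width has the same rate and constant as the price of full independence when a nonvanishing share of the sample is kept.

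**Related Literature:** Three lines of work are close to this paper. The first is sensitivity analysis for instruments. The notion of $c$-dependence is due to Masten and Poirier (2018), and breakdown frontiers to Masten and Poirier (2020). Defiers are studied by de Chaisemartin (2017) and Noack (2026). Diegert, Masten and Poirier (2026) and Duarte (2026) give recent bounds under relaxed assumptions. These papers, like Picchetti (2026), bound causal effects for given instruments. I optimize over the instrument.

The second concerns several monotone instruments. Mogstad, Torgovitsky and Walters (2021), Goff (2024) and Chow and Kasahara (2026) study when combinations of exogenous instruments have nonnegative weights. I use Goff's vector monotonicity, but here the shocks are confounded and are combined in order to remove the confounding.

The third concerns removing a latent propensity by conditioning on a total. This idea is not mine: see von Neumann (1951), Mundlak (1978) and Arkhangelsky and Imbens (2019). It is also known that fixing the total mixes the effect of one assignment with the effects of the others (Sävje, Aronow and Hudgens, 2021). Owusu and Avila Márquez (2026) bound the bias that dependent assignments cause. The closest impossibility result I know is the inequality of Moore and Shannon (1956), by which a monotone network of coins cannot contract log-odds. It corresponds to the endpoint of the frontier with no defiers. To my knowledge, the rest of the frontier and the lower bounds over all constructions are new.

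**Outline of the paper:** Section 2 sets up the model. Section 3 derives the transformation frontier, and Section 4 treats partial identification of the ITT. Section 5 gives numerical illustrations and Section 6 concludes. Proofs are in Appendix A and two auxiliary lemmas are in Appendix B.

## 2 General Framework

### Setup

I work within a cell of the covariates. A unit receives shocks $S=(S_1,\dots,S_k)\in\{0,1\}^k$, where $k\ge2$, and $|S|$ denotes their sum. Its latent type is $U=(\theta,d,Y(0),Y(1))$. Here $\theta$ is a propensity, $d:\{0,1\}^k\to\{0,1\}$ is a treatment response, and the potential outcomes are binary. Fix $p$ and $c$ with $0<c<\min\{p,1-p\}$.

**Assumption 1:** Given $U$, the shocks are independent Bernoulli$(\theta)$ variables, and $|\theta-p|\le c$.

**Assumption 2:** The observed treatment and outcome are $D=d(S)$ and $Y=Y(D)$.

**Assumption 3:** The function $d$ is nondecreasing in every coordinate.

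A *population* is any distribution of $U$ satisfying these assumptions. The propensity may depend arbitrarily on the rest of the type. When $\mathbb E[\theta]=p$, each shock is $c$-dependent with $U$, meaning that $|\mathbb P(S_i=1\mid U)-\mathbb P(S_i=1)|\le c$.

Write $t=\log\{\theta/(1-\theta)\}$. Let $I$ be the interval of admissible values of $t$, and put
$$L=\text{length of }I,\qquad v=\min_{|\theta-p|\le c}\theta(1-\theta).$$

**Definition (design):** A design is a pair $a=(a_0,a_1)$ of nonzero functions from $\{0,1\}^k$ to $[0,1]$ with $a_0+a_1\le1$. A unit with shocks $s$ is given the instrument value $Z=z$ with probability $a_z(s)$, and is otherwise dropped. The design is *pure* if $a_0a_1\equiv0$, so that $Z$ is a function of the shocks among retained units.

Designs cover all linear IV estimands based on the shocks. If $\mathbb E[\xi(S)]=0$, then $\mathbb E[\xi(S)Y]/\mathbb E[\xi(S)D]$ is the Wald estimand of the pure design with $(a_1,a_0)$ proportional to the positive and negative parts of $\xi$.

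For a unit with log-odds $t$, the law of the shocks in arm $z$ is
$$Q_z^t(s)=\frac{a_z(s)e^{t|s|}}{A_z(t)},\qquad A_z(t)=\sum_s a_z(s)e^{t|s|}.$$
Denote expectation under this law by $\mathbb E_z^t$. Given that the unit is retained, its log-odds of $Z=1$ are $\ell(t)=\log\{A_1(t)/A_0(t)\}$, and
$$\ell'(t)=\mathbb E_1^t|S|-\mathbb E_0^t|S|.\tag{1}$$
For $B\subset\{0,1\}^k$, let $\Delta_t(B)=Q_1^t(B)-Q_0^t(B)$. This is the first stage of a unit that takes the treatment exactly when $S\in B$. Call $B$ *increasing* if its indicator is nondecreasing.

### Target Parameters

I summarize a design by three numbers:
$$\lambda(a)=\max_{t\in I}|\ell'(t)|,\qquad
\delta(a)=\max_{t\in I}\ \max_{B\text{ increasing}}\{-\Delta_t(B)\},\qquad
\kappa(a)=\max_{B\text{ increasing}}\ \min_{t\in I}\Delta_t(B).$$

The *dependence factor* $\lambda(a)$ is the smallest number such that, in every population, the spread of the instrument's latent log-odds is at most $\lambda(a)$ times that of the shocks. The *strength* $\kappa(a)$ is the largest first stage that one monotone response delivers at every propensity. Requiring strength rules out achieving independence by tossing an irrelevant coin. The single shock $Z=S_1$ has $(\lambda,\delta,\kappa)=(1,0,1)$.

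The next proposition translates $\lambda$ and $\delta$ into the two sensitivity parameters of Picchetti (2026).

**Proposition 1.** *Suppose Assumptions 1–3 hold. Among retained units one can define potential treatments $D(0),D(1)$ with $D=D(Z)$ such that:*

*(i) $Z$ is $c'$-dependent with $(D(0),D(1),Y(0),Y(1))$, where $c'=\tanh(\lambda(a)L/4)$;*

*(ii) the share of defiers is at most $\delta(a)$.*

*Moreover, there is a population in which the share of defiers is at least $\delta(a)$ for all potential treatments that satisfy $D=D(Z)$ and are independent of $Z$ given $U$.*

Thus $\delta(a)$ is exactly the defier share that the design can guarantee, and $\lambda(a)=0$ gives full independence. The object of interest is the *transformation frontier*
$$TF_k(\lambda,\kappa)=\inf\{\delta(a):\lambda(a)\le\lambda,\ \kappa(a)\ge\kappa\},\qquad \lambda\ge0,\quad 0<\kappa\le1 .$$
A design may drop nearly everyone. I therefore also define $TF_k^\eta(\lambda,\kappa)$, the same infimum over designs that put a unit in each arm with probability at least $\eta$, for every admissible $\theta$.

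## 3 The Transformation Frontier

### 3.1 Instruments Without Defiers

I begin by showing that independence is never free.

**Proposition 2.** *Every design satisfies*
$$\kappa(a)\le\lambda(a)+(k-1)\,\delta(a).$$
*Every pure design satisfies $\ell'(t)\ge1-(k+1)\delta(a)$ for all $t\in I$.*

Without defiers, a design can reduce confounding only by giving up strength in the same proportion. A pure design cannot reduce it at all, however many shocks it uses and however it selects the sample. When nobody is dropped and $Z$ is a monotone function of $S$, the conclusion $\ell'\ge1$ is the Moore–Shannon inequality.

### 3.2 The Rate of Exchange

Proposition 2 leaves open a price of order $1/k$. The main result shows that the true price is of larger order and identifies its constant.

**Theorem 1.** *Fix $p$, $c$, $\lambda\ge0$ and $\kappa\in(0,1]$. Then*
$$\text{(i)}\qquad \lim_{k\to\infty}\sqrt k\;TF_k(\lambda,\kappa)=(\kappa-\lambda)_+\sqrt{\frac{L}{2\pi}}.$$
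*There is $\eta_0>0$, depending only on $p$ and $c$, such that for every $\eta\in(0,\eta_0]$,*
$$\text{(ii)}\qquad \lim_{k\to\infty}\sqrt k\;TF_k^\eta(\lambda,\kappa)=\frac{(\kappa-\lambda)_+}{\sqrt{2\pi v}}.$$
*Moreover, pure designs obey both lower bounds with $\kappa=1$, whatever their actual strength.*

The frontier is linear, so the last unit of confounding costs as much to remove as the first. Since $L\le 2c/v<1/v$, the first constant is strictly smaller than the second. Sample selection therefore lowers the price, but only if the retained share of some arm vanishes for some propensity.

The lower bound has to find defiers for an arbitrary design. To do so, I place a prior on $t$ that makes the posterior in the control arm a truncated normal, whatever the design. I then consider units that take the treatment when a posterior median of $t$, computed from a slightly modified count of their shocks, exceeds their true $t$. These responses are monotone, and their average first stage is at most minus the stated price, up to smaller-order terms.

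### 3.3 Full Independence

At $\lambda=0$ the optimization over designs reduces, for every $k$, to a problem in $k-1$ variables. Define
$$\rho_k=\min_{b}\ \max_{t\in I}\ \max_{1\le j\le k-1}\ \frac{b_je^{tj}}{\sum_{i=1}^{k-1}b_ie^{ti}},$$
where $b$ ranges over probability vectors on $\{1,\dots,k-1\}$.

**Theorem 2.** *For every $k\ge2$ and $\kappa\in(0,1]$, $TF_k(0,\kappa)=\kappa\rho_k$. Moreover,*
$$\max\left\{\frac1{k-1},\ \frac1{1+\sqrt{2\pi(k-2)/L}}\right\}\le\rho_k\le\frac{e^{L(k-2)/2}}{k-1}.$$

There are thus two regimes. When $kL$ is small, $\rho_k$ is close to $1/(k-1)$, which shows that the coefficient $k-1$ in Proposition 2 cannot be lowered. For fixed $L$ and large $k$, Theorem 1 shows that the second lower bound is asymptotically exact.

A familiar design achieves full independence. The *within design* corresponds to the demeaned shock $\xi(S)=S_1-|S|/k$:
$$a_1(s)=s_1\frac{k-|s|}{k-1},\qquad a_0(s)=(1-s_1)\frac{|s|}{k-1}.$$

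**Corollary 1.** *The within design has $\lambda=0$ and $\kappa=1$, and puts a unit in each arm with probability $\theta(1-\theta)$. Its defier share is*
$$\delta=\max_{|\theta-p|\le c}\ \max_j\ \mathbb P\{\mathrm{Bin}(k-2,\theta)=j\}\sim\frac1{\sqrt{2\pi kv}}.$$
*It is therefore asymptotically optimal among fully independent designs of strength one whose arm probabilities stay bounded away from zero.*

Its defiers are easy to describe. Given the total, a favorable first shock means one fewer favorable shock elsewhere. A unit that responds to the number of other favorable shocks can then be pushed out of treatment.

### 3.4 Restricting Only the Range of Confounding

The factor $\lambda(a)$ requires a reduction of confounding in every population. A researcher committed to one value of $c$ might ask only that the overall range of $\ell$ be small. For pure designs, this weaker requirement saves at most a constant factor.

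**Proposition 3.** *If a pure design satisfies $\max_I\ell-\min_I\ell\le\lambda L$ with $\lambda<1$, then*
$$\delta(a)\ge\frac12\tanh\left(\frac{(1-\lambda)L}{2\lceil\sqrt{kL}\,\rceil}\right).$$

For large $k$ the bound is asymptotic to $(1-\lambda)\sqrt{L/k}/4$. The designs attaining Theorem 1(i) at $\kappa=1$ are pure, so the bound is within a factor $4/\sqrt{2\pi}<1.6$ of the optimum. I have not determined the exact constant for this variant.

## 4 Partial Identification of the ITT

I now set designs aside and let the researcher use the entire law of $(Y,D,S)$. The ITT effect of the first shock is
$$ITT=\mathbb E\big[Y(d(1,S_{-1}))-Y(d(0,S_{-1}))\big].$$
By Assumption 3, it equals the share of compliers with the first shock times their LATE. Define the identified contrast
$$\Psi=\sum_{j=1}^{k-1}\mathbb P(|S|=j)\Big\{\mathbb E\big[Y\mid S_1=1,|S|=j\big]-\mathbb E\big[Y\mid S_1=0,|S|=j\big]\Big\},$$
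and let $\varepsilon_k=\max_{|\theta-p|\le c}\max_j\mathbb P\{\mathrm{Bin}(k-1,\theta)=j\}$. Let $W_k$ be the supremum, over all laws of $(Y,D,S)$ generated by some population, of the width of the sharp identified set for the ITT.

**Theorem 3.** *Suppose Assumptions 1–3 hold. For every $k\ge2$,*
$$\Psi-\varepsilon_k\,\mathbb P(Y\ne D)\ \le\ ITT\ \le\ \Psi+\varepsilon_k\,\mathbb P(Y=D).$$
*Moreover, as $k\to\infty$,*
$$W_k\sim\varepsilon_k\sim\frac1{\sqrt{2\pi kv}}.$$

The LATE of the first shock is therefore positive whenever $\Psi>\varepsilon_k\mathbb P(Y\neq D)$. This threshold vanishes as $k$ grows, for every admissible $c$. The bounds need not be sharp for a particular law of the data, but no valid bounds have an asymptotically smaller worst-case width. Comparison with Theorem 1 gives $W_k\sim TF_k^\eta(0,1)$.

## 5 Numerical Illustration

**The same-sex instrument.** Let $k=2$, $p=1/2$ and $Z=\mathbf 1\{S_1=S_2\}$. Then $\ell(t)=\log\cosh t$ and $\lambda=4c/(1+4c^2)$. At $c=0.01$, the instrument passes on about 4% of the confounding in a birth. The increasing set $B=\{s\ne(0,0)\}$ has $\Delta_0(B)=-1/2$, so $\delta\ge1/2$.

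This is not an estimate of defiers in Angrist and Evans (1998), who base the instrument on a preference for mixed-sex siblings. Proposition 2 explains why some argument of that kind is needed: no pure instrument that reduces confounding can inherit monotonicity from its shocks.

**The price of full independence.** The table reports defier shares at $p=1/2$, $c=0.1$, $\lambda=0$ and $\kappa=1$.

| $k$ | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Within design (Corollary 1) | 0.50 | 0.28 | 0.082 | 0.026 |
| Lower bound for any design (Theorem 2) | 0.33 | 0.11 | 0.035 | 0.011 |

**When the trade pays.** The following is only a rough guide. With $p=1/2$, small $c$ and outcome means near one half, the breakdown frontier of Picchetti (2026) for a positive LATE has slope about $-2$. Confounding of size $c$ then does as much damage as a defier share of $2c$. Holding the reduced form fixed, the within design is preferable to a single shock once $k$ exceeds roughly $1/(2\pi c^2)$. That is about 16 shocks at $c=0.1$ and about 1,600 at $c=0.01$.

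## 6 Conclusion

I have shown that violations of independence can be exchanged for violations of monotonicity through the construction of the instrument, at an asymptotically linear rate that no construction can beat. Demeaning is asymptotically the cheapest route to full independence that keeps a nonvanishing share of the sample. Its price equals the worst-case ambiguity that the data leave about the ITT.

The defier shares are guarantees over all monotone responses, so a particular population may have fewer defiers. The lower bounds persist in any larger class of populations. The designs that attain them rely on a unit's shocks sharing one propensity.

## References

Angrist, J. and W. Evans (1998). Children and their parents' labor supply. *American Economic Review* 88, 450–477.

Arkhangelsky, D. and G. Imbens (2019). The role of the propensity score in fixed effect models. arXiv:1807.02099.

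Bennett, C. (1976). Efficient estimation of free energy differences from Monte Carlo data. *Journal of Computational Physics* 22, 245–268.

Chow, C. P. and H. Kasahara (2026). When is GMM actually LATE? arXiv:2604.07131.

de Chaisemartin, C. (2017). Tolerating defiance? *Quantitative Economics* 8, 367–396.

Diegert, P., M. Masten and A. Poirier (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.

Goff, L. (2024). A vector monotonicity assumption for multiple instruments. *Journal of Econometrics* 241.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Masten, M. and A. Poirier (2018). Identification of treatment effects under conditional partial independence. *Econometrica* 86, 317–351.

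Masten, M. and A. Poirier (2020). Inference on breakdown frontiers. *Quantitative Economics* 11, 41–111.

Mogstad, M., A. Torgovitsky and C. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111, 3663–3698.

Moore, E. and C. Shannon (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262, 191–208.

Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica* 46, 69–85.

Noack, C. (2026). Sensitivity of LATE estimates to violations of the monotonicity assumption. Working paper.

Owusu, J. and M. Avila Márquez (2026). Causal identification under interference: the role of treatment assignment independence. arXiv:2604.22532.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

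Sävje, F., P. Aronow and M. Hudgens (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49, 673–701.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12, 36–38.

## Appendix A

Two facts are used repeatedly. First, for *every* set $B\subset\{0,1\}^k$, the modified count
$$u_B(s)=|s|-\mathbf 1_B(s)$$
is nondecreasing. Indeed, switching one coordinate from 0 to 1 raises $|s|$ by one and $\mathbf 1_B$ by at most one.

Second, integrating the definition of $\delta(a)$ over the upper level sets of a nondecreasing function $f$ gives
$$\mathbb E_1^tf-\mathbb E_0^tf\ge-\delta(a)\,(\max f-\min f),\qquad t\in I.\tag{2}$$

### Proof of Proposition 1

#### Validity

Condition on retention. Put $B=\{s:d(s)=1\}$ and $q_z=Q_z^t(B)$. Given $U$ and $Z=z$, the treatment is Bernoulli$(q_z)$. Draw $V$ uniformly from $(0,q_Z)$ if $D=1$, and uniformly from $(q_Z,1)$ if $D=0$. Then $V$ is uniform on $(0,1)$ and independent of $(U,Z)$.

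Set $D(z)=\mathbf 1\{V<q_z\}$, so that $D=D(Z)$. The probability of being a defier given $U$ is $(q_0-q_1)_+\le\delta(a)$.

The log-odds of $Z=1$ given $(U,V)$ are $\ell(t)$, which lies in an interval of length $\lambda(a)L$. The corresponding probabilities lie in an interval of length at most $\tanh(\lambda(a)L/4)$. Both $\mathbb P(Z=1)$ and the propensity given the potential quantities are averages of these probabilities. This proves (i).

#### Sharpness

Take a population with a single type whose $(t,B)$ attains the maximum defining $\delta(a)$. Independence forces $\mathbb P(D(z)=1)=q_z$. Hence the share of defiers is at least $q_0-q_1=\delta(a)$. ∎

### Proof of Proposition 2

By (1) and (2),
$$\ell'(t)-\Delta_t(B)\ge-\delta(a)\,(\max u_B-\min u_B).$$
If $B$ is increasing and is neither empty nor the whole cube, then $u_B$ ranges from $0$ to $k-1$. The two excluded sets have $\Delta_t(B)=0$. This proves the first claim.

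For a pure design, take $B=\{a_1>0\}$. Then $\Delta_t(B)=1$ and $-1\le u_B\le k$, which proves the second. ∎

### Proof of Theorem 1

#### Validity

For the lower bounds we may assume $\lambda<\kappa$. Consider a sequence of designs indexed by $k$ with $\lambda(a)\le\lambda$. Suppose each has a set $B$, not necessarily increasing, with $\Delta_t(B)\ge\kappa$ on $I$. This covers designs of strength at least $\kappa$. It also covers all pure designs, with $\kappa=1$ and $B=\{a_1>0\}$.

Let $J\subset I$ and $K$ be fixed compact intervals of positive lengths $|J|$ and $|K|$ such that
$$\max_{z}\ \sup_{t\in J}\ Q_z^t\big(|S|/k\notin K\big)\to0.\tag{3}$$
I show that
$$\liminf_k\sqrt k\,\delta(a)\ge(\kappa-\lambda)\sqrt{\frac{|J|}{2\pi|K|}}.\tag{4}$$

Fix $\gamma>|K|$, and take $\sigma$, $w$, $\Pi_x$, $m_x$ and $H$ from Lemma 1. For $z=0,1$, let $\mathbb P_z$ be the following joint law of $(t,S)$. Draw $t$ from the density proportional to $w(t)A_0(t)$, and then draw $S$ from $Q_z^t$. The marginal law of $t$ is the same under both, so
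$$\mathbb P_1(S\in B)-\mathbb P_0(S\in B)\ge\kappa.\tag{5}$$

For each $t$, the set $C_t=\{s:t<m_{u_B(s)}\}$ is increasing, since $u_B$ and $x\mapsto m_x$ are nondecreasing. Averaging the inequality $\delta(a)\ge-\Delta_t(C_t)$ over $t$ gives
$$\delta(a)\ge\mathbb P_0\big(t<m_{u_B(S)}\big)-\mathbb P_1\big(t<m_{u_B(S)}\big).\tag{6}$$

Now condition on $S=s$. Under $\mathbb P_0$, the law of $t$ is $\Pi_{|s|}$. Under $\mathbb P_1$, its density is proportional to
$$w(t)e^{t|s|-\ell(t)}=w(t)e^{t(|s|-\lambda)}\cdot e^{\lambda t-\ell(t)}.$$
The last factor is nondecreasing because $\ell'\le\lambda$. This posterior is therefore stochastically larger than $\Pi_{|s|-\lambda}$, and (6) implies
$$\delta(a)\ge\mathbb E_0\,H\big(|S|,u_B(S)\big)-\mathbb E_1\,H\big(|S|-\lambda,u_B(S)\big).$$

In each term the two arguments of $H$ differ by at most one. By (3) and Lemma 1(b), the event $|S|/k\notin K$ contributes $o(1/\sigma)$. On its complement Lemma 1(c) applies. Using (5),
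$$\sqrt{2\pi}\,\sigma\,\delta(a)\ge-\mathbb P_0(S\in B)-\big\{\lambda-\mathbb P_1(S\in B)\big\}-o(1)\ge\kappa-\lambda-o(1).$$
Since $\sigma^2=\gamma k/|J|$, letting $\gamma\downarrow|K|$ proves (4).

For (i), take $J=I$ and $K=[0,1]$, so that (3) is trivial.

For (ii), note that $Q_z^t(E)\le\mathbb P(S\in E\mid\theta)/\eta$ for every event $E$. By Chebyshev's inequality, (3) holds whenever the interior of $K$ contains the interval $\theta(J)$ of propensities corresponding to $J$. So (4) holds with $|\theta(J)|$ in place of $|K|$. Now shrink $J$ to an endpoint of $I$ at which $\theta(1-\theta)=v$. As $d\theta/dt=\theta(1-\theta)$, the ratio $|\theta(J)|/|J|$ tends to $v$.

#### Sharpness

I use the designs of Lemma 2. In each case I specify weights $b^0$, a function $y$ on $I$, and a twice continuously differentiable function $\psi$ on $[0,1]$ with $\psi(y(t))=t$.

For (i), fix $\gamma\in(0,1)$ and let $\bar t$ be the midpoint of $I$. Put
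$$b^0_j=\exp\left\{-\frac{L(j-k/2)^2}{2\gamma k}-\bar tj\right\},\qquad y(t)=\frac12+\frac{\gamma(t-\bar t)}{L},$$
and let $\psi$ be the affine inverse of $y$. Then $\nu_t^0$ is proportional, on $\{1,\dots,k-1\}$, to the normal density with mean $ky(t)$ and variance $\gamma k/L$. The values $y(t)$ stay away from 0 and 1.

For (ii), put $b^0_j=\binom{k-2}{j-1}$ and $y(t)=\theta$. Let $\psi$ agree with the logit function on a neighborhood of $[p-c,p+c]$. Then $\nu_t^0$ is the law of $1+\mathrm{Bin}(k-2,\theta)$.

Let $T\sim\nu_t^0$ have mean $\mu_t$ and variance $\sigma_t^2$. Put $z_j=(j-\mu_t)/\sigma_t$, and let $\phi$ be the standard normal density. In both cases, uniformly in $t\in I$ and $j$,
$$\frac{\mu_t}k\to y(t),\qquad\frac{\sigma_t^2}k\to y'(t),\qquad\mathbb E|T-\mu_t|^3=O(k^{3/2}),\qquad\sigma_t\nu_t^0(j)=\phi(z_j)+o(1).$$
These follow from Riemann sums in case (i), and from binomial moments and the de Moivre–Laplace theorem in case (ii). They give asymptotic normality and uniform integrability of $(T-\mu_t)/\sigma_t$. Hence, uniformly in $t$ and $j$,
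$$\mathbb E\big[(T-\mu_t)\mathbf 1\{T\ge j\}\big]=\sigma_t\{\phi(z_j)+o(1)\}.$$

Take $\lambda'=0$ if $\lambda=0$, and otherwise fix $0<\lambda'<\min\{\lambda,\kappa\}$. Set $b_j^1=b_j^0\exp\{\lambda'\psi(j/k)\}$. A Taylor expansion around $\mu_t/k$ gives
$$\frac{\nu_t^1(j)}{\nu_t^0(j)}=1+\beta_t\frac{j-\mu_t}k+O\left(\frac{(j-\mu_t)^2}{k^2}+\frac1k\right),\qquad\beta_t=\lambda'\psi'(\mu_t/k).$$
Since $\psi'(y(t))y'(t)=1$, we have $\beta_t\sigma_t^2/k\to\lambda'$ uniformly.

Integrating the expansion against $j-\mu_t$ shows that $\ell'(t)\to\lambda'$ uniformly on $I$. If $\lambda'=0$, then $\ell'\equiv0$ exactly. Either way, $\lambda(a)\le\lambda$ for large $k$.

Integrating it over an upper tail gives
$$\nu_t^1([j,\infty))-\nu_t^0([j,\infty))=\frac{\lambda'\phi(z_j)+o(1)}{\sigma_t}.$$
By Lemma 2, $\kappa(a)\ge\kappa$ and
$$\delta(a)\le\max_{t,j}\frac{(\kappa-\lambda')\phi(z_j)+o(1)}{\sigma_t}\le\frac{\kappa-\lambda'+o(1)}{\sqrt{2\pi k\min_I y'}}.$$
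In case (i), $y'=\gamma/L$. In case (ii), $\min_Iy'=v$. Letting $\lambda'\uparrow\min\{\lambda,\kappa\}$ and $\gamma\uparrow1$ gives the two constants.

It remains to check the arm probabilities in case (ii). There,
$$\frac{b^0_j}{\binom{k-1}{j}}=\frac j{k-1},\qquad \frac{b^0_j}{\binom{k-1}{j-1}}=\frac{k-j}{k-1}.\tag{7}$$
With $G=\exp(\max|\psi|)$, the constant in Lemma 2 can be taken to be $C=1/(2G)$. Both $(1-S_1)|S|/(k-1)$ and $S_1(k-|S|)/(k-1)$ have mean $\theta(1-\theta)$. So each arm has probability at least $\eta_0=v/(2G^2)$. ∎

### Proof of Theorem 2

#### Validity

Suppose $\lambda(a)=0$ and $\Delta_t(B)\ge\kappa$ on $I$. Then $A_1$ and $A_0$ are proportional on an interval, hence proportional as polynomials in $e^t$. So $|S|$ has the same law in both arms, say $\nu_t(j)\propto\alpha_je^{tj}$.

Within each arm, the law of $S$ given $|S|=j$ does not depend on $t$. Let $r_j$ be the conditional probability of $B$ given $|S|=j$ in arm 1 minus that in arm 0, with $r_j=0$ if $\alpha_j=0$. Levels $0$ and $k$ contain one point each, so $r_0=r_k=0$.

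The increasing set $\{u_B\ge j\}$ consists of all $s$ with $|s|>j$, together with those $s\notin B$ with $|s|=j$. Therefore
$$\nu_t(j)r_j=-\Delta_t(\{u_B\ge j\})\le\delta(a),\qquad\sum_j\nu_t(j)r_j=\Delta_t(B)\ge\kappa.$$
Choosing $b_j\propto\alpha_j(r_j)_+$ in the definition of $\rho_k$ gives $\rho_k\le\delta(a)/\kappa$.

#### Sharpness

Apply Lemma 2 with $b^0=b^1$ equal to a minimizing $b$. The design has $\lambda(a)=0$, $\kappa(a)\ge\kappa$ and $\delta(a)\le\kappa\rho_k$.

#### Bounds on $\rho_k$

Clearly $\rho_k\ge1/(k-1)$ and $\rho_2=1$. For the upper bound, take $b_j\propto e^{-\bar tj}$ with $\bar t$ the midpoint of $I$. Any two terms $b_je^{tj}$ then differ by a factor of at most $e^{L(k-2)/2}$.

For the remaining lower bound, let $k\ge3$ and fix $b$. Put $\sigma^2=(k-2)/L$ and $t_0=\min I$. Choose $i$ to maximize $b_i\exp\{t_0i+(i-1)^2/(2\sigma^2)\}$, and set $t=t_0+(i-1)/\sigma^2$, which lies in $I$. Maximality gives
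$$\frac{b_je^{tj}}{b_ie^{ti}}\le\exp\left\{-\frac{(j-i)^2}{2\sigma^2}\right\}\quad\text{for all }j.$$
The right side sums to at most $1+\sigma\sqrt{2\pi}$. ∎

### Proof of Corollary 1

By (7), the within design is the design of Lemma 2 with $\kappa=1$, $C=1$ and $b_j^0=b_j^1=\binom{k-2}{j-1}$. The lemma gives $\lambda=0$, $\kappa=1$ and the upper bound on $\delta$. The sets $\{|s_{-1}|\ge j\}$ attain that bound. The asymptotic value follows from the de Moivre–Laplace theorem, and optimality follows from Theorem 1(ii). ∎

### Proof of Proposition 3

The argument uses an acceptance-ratio identity of the kind in Bennett (1976). Write $\delta=\delta(a)$ and assume $\delta<1/2$, since otherwise there is nothing to prove. Let $B=\{a_1>0\}$. For $t<t'$ in $I$, define
$$R(s)=e^{(t'-t)u_B(s)}\frac{A_0(t)}{A_0(t')},\qquad f=\min\{1,R\},\qquad g=\min\{1,1/R\}=f/R.$$
Then $f$ is nondecreasing, $g$ is nonincreasing, and both take values in $[0,1]$.

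Since $u_B=|s|$ in arm 0 and $u_B=|s|-1$ in arm 1,
$$Q_0^{t'}=R\,Q_0^t,\qquad Q_1^{t'}=e^{(t'-t)-\{\ell(t')-\ell(t)\}}R\,Q_1^t.$$
The first identity gives $\mathbb E_0^tf=\mathbb E_0^{t'}g=\omega$, where $\omega=\sum_s\min\{Q_0^t(s),Q_0^{t'}(s)\}$. If $\omega\ge1/2$, the second identity and (2) give
$$e^{\ell(t')-\ell(t)-(t'-t)}=\frac{\mathbb E_1^tf}{\mathbb E_1^{t'}g}\ge\frac{\omega-\delta}{\omega+\delta}\ge\frac{1-2\delta}{1+2\delta}.\tag{8}$$

Let $\mu(t)=\mathbb E_0^t|S|$, a continuous nondecreasing function with values in $[0,k]$. Adding Pinsker's inequality in the two directions yields
$$4(1-\omega)^2\le(t'-t)\{\mu(t')-\mu(t)\}.$$
Split $I$ into $N=\lceil\sqrt{kL}\,\rceil$ intervals on each of which $t/L+\mu(t)/k$ rises by at most $2/N$. By the inequality of arithmetic and geometric means, the right side is at most $kL/N^2\le1$ on each interval. So $\omega\ge1/2$ on each.

Summing the logarithm of (8) over these intervals gives $\lambda L\ge L-2N\operatorname{artanh}(2\delta)$, which rearranges to the claim. ∎

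### Proof of Theorem 3

#### Validity

Fix $U$ and put $\tau=Y(1)-Y(0)$. For $z=0,1$ and $0\le j\le k-1$, let $f_z(j)$ be the average of $d(z,s')$ over $s'\in\{0,1\}^{k-1}$ with $|s'|=j$. Extend these functions by $f_1(-1)=f_0(0)$ and $f_0(k)=f_1(k-1)$. Both are nondecreasing with values in $[0,1]$, by Assumption 3.

Let $M=|S_{-1}|$, so that $|S|=M+S_1$. Given $|S|$, the vector $S$ is uniform and independent of $U$. Hence $\Psi$ is the population mean of
$$\tau\,\mathbb E\big[f_1(|S|-1)-f_0(|S|)\mid U\big],$$
where the terms with $|S|\in\{0,k\}$ vanish by the extension. The ITT is the population mean of $\tau\,\mathbb E[f_1(M)-f_0(M)\mid U]$. So $ITT-\Psi$ is the mean of
$$\tau\Big\{(1-\theta)\,\mathbb E\big[f_1(M)-f_1(M-1)\mid U\big]+\theta\,\mathbb E\big[f_0(M+1)-f_0(M)\mid U\big]\Big\}.$$

The increments of each $f_z$ are nonnegative and sum to at most one. The term in braces therefore lies in $[0,\varepsilon_k]$. Finally, $\tau=1$ implies $Y=D$, and $\tau=-1$ implies $Y\ne D$. This proves the bounds, and so $W_k\le\varepsilon_k\sim(2\pi kv)^{-1/2}$.

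#### Sharpness

Let $\theta$ be uniform on an interval $\Theta\subset[p-c,p+c]$, and let $Y(1)=1$ and $Y(0)=0$ for everyone. Let $\tilde m_j$ be the posterior median of $\theta$ given $|S|=j$, which is increasing in $j$. Consider two populations:

1. The response is $d\equiv0$ or $d\equiv1$, each with probability one half, independently of $\theta$.
2. The response is $d(s)=\mathbf 1\{\theta<\tilde m_{|s|}\}$.

Both satisfy Assumptions 1–3. In both, $S$ has the same law, $\mathbb P(D=1\mid S)=1/2$, and $Y=D$. They are therefore observationally equivalent. The ITT is zero in the first and $\mathbb P(\tilde m_M\le\theta<\tilde m_{M+1})$ in the second.

The posterior is the Beta$(j+1,k-j+1)$ law truncated to $\Theta$. By the normal approximation to this law, $\tilde m_j=j/k+o(k^{-1/2})$ uniformly for $j/k$ in compact subsets of the interior of $\Theta$. So for interior $\theta$ and large $k$, there is an index $j=k\theta+o(\sqrt k)$ with $\tilde m_j\le\theta<\tilde m_{j+1}$. For this index,
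$$\sqrt k\,\mathbb P(M=j\mid\theta)\to\{2\pi\theta(1-\theta)\}^{-1/2}.$$
By Fatou's lemma, $\liminf_k\sqrt k\,W_k$ is at least the average of this limit over $\Theta$. Shrinking $\Theta$ to an endpoint at which $\theta(1-\theta)=v$ completes the proof. ∎

## Appendix B

**Lemma 1.** *Let $J$ and $K$ be fixed compact intervals of positive length, with midpoints $t^*$ and $y^*$. Fix $\gamma>|K|$ and put*
$$\sigma^2=\frac{\gamma k}{|J|},\qquad w(t)=\mathbf 1_J(t)\exp\left\{-\tfrac12\sigma^2(t-t^*)^2-ky^*t\right\}.$$
*For real $x$, let $\Pi_x$ be the law with density proportional to $w(t)e^{tx}$, and let $m_x$ be its median. Put $H(x,x')=\Pi_x(t<m_{x'})-1/2$. Then:*

*(a) $m_x$ is nondecreasing in $x$.*

*(b) $|H(x,x')|\le|x'-x|/(2\sigma)$ for all $x,x'$.*

*(c) $\sqrt{2\pi}\,\sigma H(x,x')=x'-x+o(1)$, uniformly over $x,x'$ within distance one of $kK$ with $|x'-x|\le1$.*

**Proof:** The family $\Pi_x$ has monotone likelihood ratios, which gives (a).

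The law $\Pi_x$ is the normal law with mean $\zeta_x=t^*+(x-ky^*)/\sigma^2$ and variance $\sigma^{-2}$, conditioned on $J$. Conditioning a normal law on an interval does not increase its variance. So for any event $E$,
$$\left|\frac{d}{dx}\Pi_x(E)\right|=\big|\mathrm{Cov}_{\Pi_x}(\mathbf 1_E,t)\big|\le\frac1{2\sigma}.$$
Taking $E=\{t<m_{x'}\}$ and using $H(x',x')=0$ gives (b).

For $x$ as in (c), we have $|\zeta_x-t^*|\le|J||K|/(2\gamma)+\sigma^{-2}$. Thus, for large $k$, $\zeta_x$ stays a fixed positive distance inside $J$, and conditioning on $J$ removes mass that is exponentially small in $k$. The same holds for $x'$. Up to exponentially small errors, $m_{x'}=\zeta_{x'}$ and
$$H(x,x')=\Phi\big(\sigma(\zeta_{x'}-\zeta_x)\big)-\tfrac12=\Phi\big((x'-x)/\sigma\big)-\tfrac12,$$
where $\Phi$ is the standard normal distribution function. Expanding $\Phi$ at zero gives (c). ∎

**Lemma 2.** *Let $b^0$ and $b^1$ be nonzero nonnegative vectors on $\{1,\dots,k-1\}$, and let $\nu_t^z$ be the law with $\nu_t^z(j)\propto b_j^ze^{tj}$. For $1\le|s|\le k-1$, define*
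$$a_0(s)=C\,b^0_{|s|}\frac{1-s_1}{\binom{k-1}{|s|}},\qquad
a_1(s)=C\,b^1_{|s|}\left\{\frac{\kappa s_1}{\binom{k-1}{|s|-1}}+\frac{(1-\kappa)(1-s_1)}{\binom{k-1}{|s|}}\right\}.$$
*Set $a_0=a_1=0$ elsewhere, and choose $C>0$ so that $a_0+a_1\le1$. Then $\kappa(a)\ge\kappa$, $\ell'(t)$ is the mean of $\nu_t^1$ minus the mean of $\nu_t^0$, and*
$$\delta(a)\le\max_{t\in I}\ \max_{j\in\mathbb Z}\ \Big\{\nu_t^0([j,\infty))-\nu_t^1([j,\infty))+\kappa\,\nu_t^1(j)\Big\}.$$
*The design is pure when $\kappa=1$.*

**Proof:** In arm 0, $S_1=0$ and $|S|\sim\nu_t^0$. In arm 1, $|S|\sim\nu_t^1$ and $S_1$ is Bernoulli$(\kappa)$, independent of $|S|$. In both arms, $S_{-1}$ is uniform on its level given $(S_1,|S|)$. Hence $\Delta_t(\{s_1=1\})=\kappa$, and (1) gives the formula for $\ell'$. Purity at $\kappa=1$ is immediate.

Let $B$ be increasing. Let $f(j)$ be the fraction of $s'\in\{0,1\}^{k-1}$ with $|s'|=j$ for which $(0,s')\in B$. Switching a uniformly chosen zero to one carries the uniform law on a level to the uniform law on the next, so $f$ is nondecreasing. Since $(0,s')\in B$ implies $(1,s')\in B$,
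$$-\Delta_t(B)\le\mathbb E_0^tf(|S|)-\mathbb E_1^tf(|S|-S_1).$$

The increments of $f$ are nonnegative and sum to at most one. The right side is therefore at most
$$\max_{j\in\mathbb Z}\big\{Q_0^t(|S|\ge j)-Q_1^t(|S|-S_1\ge j)\big\}.$$
The claim follows from $Q_1^t(|S|-S_1\ge j)=\nu_t^1([j,\infty))-\kappa\,\nu_t^1(j)$. ∎
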